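# The Gridge Algorithm in Gaussian Weighted $L^2$: Which Directions Give a Power Rate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-valued functions from the Gaussian weighted space $L^2(\mathbf R^d)$ are approximated greedily by ridge functions of $k<d$ linear forms. The forms may be complex, and their span is restricted to a compact family of subspaces of $\mathbf C^d$. The worst error after $N$ steps is studied on the class of functions with best polynomial approximations at most $n^{-r}$. It decays as a power of $N$ if and only if the subspaces cover $\mathbf C^d$, and the exponent is then expressed through covering numbers. Otherwise the decay is at best logarithmic, with an exact constant given by a capacity. With all complex subspaces of dimension $k$, or all real ones when $k\ge2$, the algorithm attains the order $N^{-r/(d-k)}$ of the best $N$-term approximation on the class.

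## Introduction

This paper describes the compact sets of directions for which the greedy ridge (gridge) algorithm has a power rate on smoothness classes in the Gaussian weighted $L^2$. It continues the work of Kozarev [9]. He proved that in the plane a function with best polynomial approximations of order $n^{-r}$ is approximated in $N$ steps with error $O(\log^{-r}N)$. On the unit ball without weight the rate is a power of $N$ [12]. We ask what causes the logarithm, and which changes of the dictionary remove it.

The answer involves complex directions, even when all the waves are real. Let the algorithm use functions of $k$ linear forms whose span belongs to a given compact family of subspaces of $\mathbf C^d$. If the subspaces cover $\mathbf C^d$, the worst error on the class is $O(N^{-r/(d-1)})$, and we find its exact exponent. If they miss some direction, the error is at best of order $\log^{-r}N$, and we find the exact constant. For real subspaces, covering means that every two-dimensional plane lies in one of them. In particular, the logarithm disappears if we admit either all complex directions or all profiles of two real variables.

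In Statistics the algorithm is called projection pursuit regression [7], and its convergence is due to Jones [8]. The special role of harmonic functions under the Gaussian weight in the plane was found by Donoho and Johnstone [4]. The closest spectral result we know is due to Zou [18]. He showed that the eigenvalues of the Gaussian weighted X-ray normal operator have a power lower bound for $d\ge3$, although not for $d=2$. This gives the order in our Lemma 5 for the family of all real hyperplanes. Best approximation of Sobolev classes on the ball by ridge functions of $k$ real variables has order $N^{-r/(d-k)}$, by Maiorov [11] for $k=1$ and by Geuchen, Salanevich, Schavemaker and Voigtlaender [5] in general. The idea that complex directions can remove an exponential instability of plane waves appears in the work of Parolin, Huybrechs and Moiola [14] on the Helmholtz equation. We know of no earlier criterion for the greedy rate in terms of the admissible directions.

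## Preliminaries

Throughout, $d\ge2$, $1\le k\le d-1$, $q=d-k$ and $r>0$. Let $\mathcal H$ be the Hilbert space of complex-valued functions with inner product
$$\langle f,g\rangle=\int_{\mathbf R^d}f(x)\overline{g(x)}\,e^{-\pi|x|^2}dx .$$
Let $\mathcal P^{n,d}$ be the space of polynomials of degree at most $n$, and let $E_n(f)$ be the distance from $f$ to it.

The dot product $\zeta\cdot\eta=\sum\zeta_l\eta_l$ on $\mathbf C^d$ is bilinear. We denote the unit sphere of $\mathbf C^d$ by $S$. For a complex subspace $V$ we put $S(V)=S\cap V$ and denote by $\Pi_V$ the orthogonal projector onto $V$. Measures on spheres are normalized.

Let $D_V$ be the closure in $\mathcal H$ of the polynomials in the linear forms $\zeta\cdot x$, $\zeta\in V$, and let $P_V$ be the orthogonal projector onto $D_V$. Two cases explain this definition.

- We call $V$ *real* if $V=E+iE$ with $E\subset\mathbf R^d$. Then $D_V$ consists of all functions in $\mathcal H$ that depend only on the projection of $x$ onto $E$. Real lines give the ridge functions of [9].
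- If $V=\mathbf C\zeta$ is not real, the elements of $D_V$ are waves $w(\zeta\cdot x)$ with entire profiles $w$. Indeed, $\zeta\cdot x$ has a nondegenerate Gaussian distribution on $\mathbf C$, so convergence of polynomials in mean implies locally uniform convergence.

By a *family* we mean a nonempty compact set $\mathcal V$ of $k$-dimensional subspaces of $\mathbf C^d$. The Pure Greedy Algorithm with the dictionary $\bigcup_{V\in\mathcal V}D_V$ is
$$f_0=f,\qquad f_{j+1}=f_j-P_{V_j}f_j,\qquad G_N(f)=f-f_N ,$$
where $V_j\in\mathcal V$ maximizes $\|P_Vf_j\|$. A maximizer exists by Lemma 1 below, and any choice of it (any branch) is allowed. Writing $A_j=\|f_j\|^2$, we have
$$A_j-A_{j+1}=\max_{V\in\mathcal V}\|P_Vf_j\|^2 .\tag{1}$$
We study the class
$$\mathcal A^r=\{f:\ \|f\|\le1,\ E_n(f)\le n^{-r}\text{ for }n\ge1\}.$$
Let $R_N=R_N(\mathcal V)$ be the supremum of $\|f-G_N(f)\|$ over $f\in\mathcal A^r$ and over all branches.

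Two characteristics of the family will be needed. Put $K=\bigcup_{V\in\mathcal V}S(V)$. Let $\tau_n$ be the minimum of $\max_K|p|$ over the homogeneous polynomials $p$ of degree $n$ with $\max_S|p|=1$. The number
$$\gamma=\inf_{n\ge1}\tau_n^{1/n}$$
is Alexander's projective capacity of $K$ in the uniform normalization [1], [6].

If $K=S$, we say that $\mathcal V$ *covers* $\mathbf C^d$. In this case $M(\delta)$ denotes the least number of subspaces $V\in\mathcal V$ for which the sets
$$U_\delta(V)=\{\zeta\in S:\ \operatorname{dist}(\zeta,V)\le\delta\}$$
cover $S$.

## Fourier-Hermite Analysis in Complex Directions

Let $\mathcal H_n=\mathcal P^{n,d}\ominus\mathcal P^{n-1,d}$, and let $g^{(n)}$ be the component of $g$ in $\mathcal H_n$. Put $\nu_{n,k}=\binom{n+k-1}{n}$, so that $\dim\mathcal H_n=\nu_{n,d}$. For $\zeta\in\mathbf C^d$ define $H_{n,\zeta}$ by
$$\exp\Big(\sqrt{2\pi}\,t\,\zeta\cdot x-\tfrac12t^2\,\zeta\cdot\zeta\Big)=\sum_{n=0}^\infty\frac{t^n}{\sqrt{n!}}H_{n,\zeta}(x).$$
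For a real unit vector $\theta$ this is the normalized Hermite wave $H_n(x\cdot\theta)$. Hence
$$a_n(g,\zeta)=\langle g,H_{n,\zeta}\rangle$$
extends the Hermite momenta of [9] to complex directions. The next lemma is a form of the classical Bargmann correspondence [2]. Its proof is in the appendix.

**Lemma 1.** *We have*
$$\langle H_{n,\zeta},H_{m,\eta}\rangle=\delta_{nm}(\zeta\cdot\bar\eta)^n .\tag{2}$$
*The rule $H_{n,\zeta}\mapsto\zeta^{\otimes n}$ identifies $\mathcal H_n$ unitarily with the symmetric tensors of order $n$ over $\mathbf C^d$. Every homogeneous polynomial of degree $n$ has the form $\overline{a_n(g,\cdot)}$ with $g\in\mathcal H_n$.*

*The projector $P_V$ preserves $\mathcal H_n$ and acts there as $\Pi_V^{\otimes n}$. The vector $P_Vg$ depends continuously on $V$, and*
$$\|P_Vg\|^2=\sum_{n=0}^\infty\nu_{n,k}\int_{S(V)}|a_n(g,\zeta)|^2d\zeta,\qquad \|g^{(n)}\|^2=\nu_{n,d}\int_S|a_n(g,\zeta)|^2d\zeta .\tag{3}$$

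**Theorem 1.** *If the family $\mathcal V$ does not cover $\mathbf C^d$, then $\gamma<1$ and*
$$\lim_{N\to\infty}R_N\log^rN=\Big(2\log\frac1\gamma\Big)^r ,$$
*where the right side is $+\infty$ for $\gamma=0$. There is one function $f\in\mathcal A^r$ for which $\|f-G_N(f)\|\log^rN$ has this limit on every branch.*

**Theorem 2.** *Let the family $\mathcal V$ cover $\mathbf C^d$. For all sufficiently large $n$,*
$$R_N\le\sqrt2\,n^{-r}\quad\text{if}\quad N\ge2r\log n\cdot M\Big(\frac1{5\sqrt{dn}}\Big),\tag{4}$$
$$R_N\ge\tfrac12n^{-r}\quad\text{if}\quad N\le\frac1{24d\log n}\,M\Big(\sqrt{\frac{8d\log n}{n}}\Big).\tag{5}$$
*The supremum of the numbers $b$ such that $R_N=O(N^{-b})$ equals $r/\alpha$, where*
$$\alpha=\limsup_{\delta\to0}\frac{\log M(\delta)}{2\log(1/\delta)},\qquad d-k\le\alpha\le d-1 .$$
*Moreover, $M(\delta)=O(\delta^{-2a})$ implies $R_N=O(N^{-r/a})$, and this always applies with $a=d-1$.*

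**Corollary.** *Let the family $\mathcal V$ consist of real subspaces. If every two-dimensional plane of $\mathbf R^d$ lies in one of them, then $R_N=O(N^{-r/(d-2)})$. Otherwise $\liminf R_N\log^rN>0$. For the family of all real lines, $R_N\sim(\log_2N)^{-r}$ in every dimension $d\ge2$.*

The exponent in Theorem 2 is not determined by $d$ and $k$.

**Example.** *Let $d\ge5$, and let $\mathcal V$ consist of the hyperplanes*
$$\zeta_j=\frac1{d-1}\sum_{l\ne j}c_l\zeta_l,\qquad 1\le j\le d,\quad|c_l|\le1 .$$
*This family covers $\mathbf C^d$, and $M(\delta)\asymp\delta^{-d/2}$. Thus its exponent is $4r/d$, although $d-k=1$.*

The example is verified in the appendix. For the two natural families, the greedy choice is optimal in order. Let $\mathcal C_k$ and $\mathcal R_k$ be the families of all complex and all real subspaces of dimension $k$. Put
$$\sigma_N=\sup_{f\in\mathcal A^r}\ \inf\big\{\|f-W_1-\dots-W_N\|:\ W_j\in D_{V_j},\ V_j\in\mathcal C_k\big\}.$$
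Clearly $\sigma_N\le R_N(\mathcal V)$ for every family.

**Theorem 3.** *Let $s=2r/(d-k)$ and $\kappa=(d-1)!/(k-1)!$. Then*
$$\liminf_{N\to\infty}(\kappa N)^s\sigma_N^2\ge\frac1{1+s},\qquad\limsup_{N\to\infty}(\kappa N)^sR_N^2(\mathcal C_k)\le(1+s)^s .$$
*If $k\ge2$, then also*
$$\limsup_{N\to\infty}(\kappa N)^sR_N^2(\mathcal R_k)\le\Big((1+s)\frac{d-1}{k-1}\Big)^s .$$
*In particular, these quantities $R_N$ and $\sigma_N$ all have order $N^{-r/(d-k)}$.*

**Remark.** As in [12] and [9], we compare the gain in one step with the best polynomial approximations of the residual. By (3), the norm of $g$ is measured on the whole complex sphere, while one step sees only $S(V)$. If $K\ne S$, a polynomial can be exponentially small on $K$. The factor $2^n$ in the key inequality of [9] is $\gamma^{-2n}$ for the real circle. If $K=S$, the point is that momenta of degree $n$ vary on the scale $n^{-1/2}$.

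We do not remove the logarithmic gap between (4) and (5), and the exact constants in Theorem 3 remain open.

### Proof

We begin with two estimates for the algorithm. The first is the recursion of [12], [9] in a general form.

**Lemma 2.** *(i) Let $\lambda_n$ be a nonincreasing sequence tending to zero such that $\max_V\|P_Vg\|^2\ge\sum_n\lambda_n\|g^{(n)}\|^2$ for all $g$. Then*
$$A_j-A_{j+1}\ge\sum_{n=0}^\infty(\lambda_n-\lambda_{n+1})\big(A_j-E_n^2(f)\big)_+ .\tag{6}$$
*In particular, if $\max_V\|P_Vg\|^2\ge\mu\|g\|^2$ for all $g\in\mathcal P^{n,d}$, where $0<\mu\le1$, then*
$$A_j-A_{j+1}\ge\mu\big(A_j-E_n^2(f)\big),\qquad A_N\le E_n^2(f)+e^{-\mu N}\|f\|^2 .\tag{7}$$

*(ii) If $\|h\|=1$ and $\|P_Vh\|\le\beta$ for all $V\in\mathcal V$, then*
$$\|f_N\|\ge|\langle f,h\rangle|-\beta\sqrt N\,\|f\| .\tag{8}$$

*Proof.* The contraction $I-P_V$ commutes with the projector onto $\mathcal P^{n,d}$. Hence $E_n(f_j)\le\min(E_n(f),\|f_j\|)$. Summation by parts gives
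$$\sum_n\lambda_n\|f_j^{(n)}\|^2=\sum_n(\lambda_n-\lambda_{n+1})\big(A_j-E_n^2(f_j)\big),$$
and (6) follows from (1). For (7), take $\lambda_0=\dots=\lambda_n=\mu$ and the other terms zero, and iterate the resulting inequality.

For (ii), note that $|\langle P_{V_j}f_j,h\rangle|\le\beta\|P_{V_j}f_j\|$. By (1), $\sum_{j<N}\|P_{V_j}f_j\|^2\le\|f\|^2$. The Cauchy inequality now gives (8). ∎

We also record a standard consequence of convexity. Suppose that $A_j-A_{j+1}\ge bA_j^{1+1/s}$ for $j\ge j_0$, where $b,s>0$. Then $A_{j+1}^{-1/s}-A_j^{-1/s}\ge b/s$ as long as $A_{j+1}>0$. Therefore
$$A_N\le\Big(\frac{s}{b(N-j_0)}\Big)^s,\qquad N>j_0 .\tag{9}$$

For uniformly distributed $\zeta\in S$, the variable $\operatorname{dist}^2(\zeta,V)$ has the beta density $q\binom{d-1}{q}t^{q-1}(1-t)^{k-1}$. Thus, for $0<\delta<1$,
$$\operatorname{meas}U_\delta(V)\le\binom{d-1}q\delta^{2q},\quad\text{with equality if }k=1 .\tag{10}$$

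The next lemma is a sampling inequality. Related inequalities for hypersurfaces in the Fock space are proved in [13].

**Lemma 3.** *Let $n\ge1$ and $\delta=1/(5\sqrt{dn})$. If $U_\delta(V_1),\dots,U_\delta(V_M)$ cover $S$, then*
$$\sum_{l=1}^M\|P_{V_l}g\|^2\ge\|g\|^2,\qquad g\in\mathcal P^{n,d}.$$

*Proof.* We may assume that $g\in\mathcal H_m$ with $m\le n$. For $\zeta\in S$, take the first $l$ with $\zeta\in U_\delta(V_l)$, and put $\eta(\zeta)=\Pi_{V_l}\zeta/|\Pi_{V_l}\zeta|$. Then
$$\eta(\zeta)=\zeta\cos\phi+\xi\sin\phi,\qquad \xi\perp\zeta,\quad|\xi|=1,\quad0\le\sin\phi\le\delta .$$

Let $Q_j(\zeta)$ be the orthogonal projector onto the symmetric tensors with $j$ factors orthogonal to $\zeta$ and $m-j$ factors parallel to $\zeta$. Its rank is $\nu_{j,d-1}\le d^j$. The average of $Q_j(\zeta)$ over $S$ commutes with the unitary group, which acts irreducibly on symmetric tensors of order $m$. By Schur's lemma the average is scalar. Comparing traces, we get
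$$\nu_{m,d}\int_S\|Q_j(\zeta)g\|^2d\zeta\le d^j\|g\|^2 .$$

The binomial expansion of $\eta=\eta(\zeta)$ gives
$$Q_0(\zeta)\eta^{\otimes m}=\cos^m\!\phi\;\zeta^{\otimes m},\qquad\|Q_j(\zeta)\eta^{\otimes m}\|^2\le\binom mj\delta^{2j}\le(25d)^{-j}.$$
Since $\cos^m\phi\ge1-m\delta^2\ge3/4$, it follows that
$$|a_m(g,\eta(\zeta))|\ge\tfrac34|a_m(g,\zeta)|-\sum_{j=1}^m(25d)^{-j/2}\|Q_j(\zeta)g\| .$$
By (3) and the Minkowski inequality,
$$\nu_{m,d}\int_S|a_m(g,\eta(\zeta))|^2d\zeta\ge\Big(\frac34-\sum_{j\ge1}5^{-j}\Big)^2\|g\|^2=\frac14\|g\|^2 .$$

On the other hand, normalized projection carries the measure on $U_\delta(V_l)$ to a multiple of the uniform measure on $S(V_l)$. By (3) and (10), the left side above is at most
$$\frac{\nu_{m,d}}{\nu_{m,k}}\,(d\delta^2)^q\sum_l\|P_{V_l}g\|^2 .$$
Here $\nu_{m,d}/\nu_{m,k}\le(2n)^q$, so the factor in front of the sum is at most $(2/25)^q<1/4$. ∎

For the converse we use the greedy set covering argument of Lovász [10]. The function
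$$\rho(\zeta,\eta)=\operatorname{dist}(\zeta,\mathbf C\eta)=(1-|\zeta\cdot\bar\eta|^2)^{1/2}=\|\Pi_{\mathbf C\zeta}-\Pi_{\mathbf C\eta}\|$$
is a pseudometric on $S$, and $\operatorname{dist}(\zeta,V)\le\rho(\zeta,\eta)+\operatorname{dist}(\eta,V)$. Let $X_\delta\subset S$ be a maximal set with mutual distances $\rho>\delta$. The balls of radius $\delta/2$ about its points are disjoint, so (10) gives
$$|X_\delta|\le(2/\delta)^{2(d-1)} .\tag{11}$$

**Lemma 4.** *Let $\mathcal V$ cover $\mathbf C^d$. Let $n\ge3$ be such that $\delta=\sqrt{2d\log n/n}<1/2$. Then there is $h\in\mathcal H_n$ with $\|h\|=1$ and*
$$\|P_Vh\|^2\le\frac{6d\log n}{M(2\delta)}\qquad\text{for all }V\in\mathcal V .$$

*Proof.* Put $X=X_\delta$. By (11), $|X|\le n^{d-1}$. Define
$$\beta=\min_{\emptyset\ne Y\subset X}\ \max_{V\in\mathcal V}\frac{|Y\cap U_\delta(V)|}{|Y|},$$
and fix a minimizing set $Y$. Since the family covers, $\beta|Y|\ge1$.

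We can choose sets $U_\delta(V)$ successively so that each contains at least the fraction $\beta$ of the points of $X$ not yet covered. After at most $1+\beta^{-1}\log|X|$ choices no points remain. The corresponding sets $U_{2\delta}(V)$ cover $S$, whence
$$\beta\le\frac{d\log n}{M(2\delta)} .$$

By (2), distinct points of $X$ satisfy $|\langle H_{n,\zeta},H_{n,\eta}\rangle|\le(1-\delta^2)^{n/2}\le n^{-d}$. Therefore, for every $Z\subset X$,
$$\tfrac12|Z|\le\Big\|\sum_{\zeta\in Z}H_{n,\zeta}\Big\|^2\le\tfrac32|Z| .$$
Also $\|P_VH_{n,\zeta}\|=|\Pi_V\zeta|^n\le n^{-d}$ when $\zeta\notin U_\delta(V)$.

Put $u=\sum_{\zeta\in Y}H_{n,\zeta}$, and split the sum according to whether $\zeta\in U_\delta(V)$. We obtain
$$\|P_Vu\|\le\big(\tfrac32\beta|Y|\big)^{1/2}+\tfrac12\le(3\beta|Y|)^{1/2}.$$
Since $\|u\|^2\ge|Y|/2$, we may take $h=u/\|u\|$. ∎

**Lemma 5.** *For every $g\in\mathcal H$,*
$$\max_{V\in\mathcal V}\|P_Vg\|^2\ge\omega\sum_{n=0}^\infty\frac{\nu_{n,k}}{\nu_{n,d}}\|g^{(n)}\|^2 ,$$
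*where $\omega=1$ for $\mathcal V=\mathcal C_k$, and $\omega=(k-1)/(d-1)$ for $\mathcal V=\mathcal R_k$ with $k\ge2$.*

*Proof.* Choose $V$ according to the invariant probability measure on the family, and then choose $\zeta$ uniformly in $S(V)$. By (3), it suffices to show that the law of $\zeta$ dominates $\omega\,d\zeta$. For $\mathcal C_k$ the law is $d\zeta$ itself.

For $\mathcal R_k$, both the law and $d\zeta$ are invariant under real orthogonal transformations and multiplication by unimodular numbers. The orbits of this compact group are the level sets of $t=|\zeta\cdot\zeta|^2$. Indeed, after a change of phase, $\zeta=u+iv$ with real vectors $u\perp v$ satisfying $|u|^2+|v|^2=1$ and $|u|^2-|v|^2=\sqrt t$. Thus it is enough to compare the two distributions of $t$.

Write $(a)_j=a(a+1)\cdots(a+j-1)$. On the unit sphere of $\mathbf C^m$, $m\ge2$, the monomials $\zeta^{\mathbf j}$ are orthogonal with squared norms $\mathbf j!/(m)_{|\mathbf j|}$. Using $\sum_j\binom{2j}jz^j=(1-4z)^{-1/2}$, we find
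$$\int t^n\,d\zeta=\frac{(n!)^2}{(m)_{2n}}\sum_{|\mathbf j|=n}\prod_{l=1}^m\binom{2j_l}{j_l}=\frac{4^nn!\,(m/2)_n}{(m)_{2n}}=\frac{n!}{((m+1)/2)_n}.$$
These are the moments of the density $\frac{m-1}2(1-t)^{(m-3)/2}$ on $(0,1)$. Taking $m=k$ and $m=d$, we see that the law of $\zeta$ has density
$$\frac{k-1}{d-1}(1-t)^{-q/2}\ge\frac{k-1}{d-1}$$
with respect to $d\zeta$. ∎

Below we write $e_n=((n-1)^{-2r}-n^{-2r})^{1/2}$ for $n\ge2$.

**Proof of Theorem 1.** If $\zeta_0\in S\setminus K$, the polynomial $\zeta\cdot\bar\zeta_0$ shows that $\gamma\le\tau_1<1$.

Let $p_m$ be extremal for $\tau_m$, and let $|p_m(\zeta_m)|=1$ with $\zeta_m\in S$. For $n=jm+l$ with $0\le l<m$, the polynomial $p_m^j(\zeta)(\zeta\cdot\bar\zeta_m)^l$ gives $\tau_n\le\tau_m^j$. Hence $\tau_n^{1/n}\to\gamma$.

For the upper estimate we may assume $\gamma>0$. Let $g\in\mathcal P^{n,d}$. Since $\sum_{m\le n}\nu_{m,d}\le(n+1)^d$, formula (3) gives an $m\le n$ with
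$$\max_S|a_m(g,\cdot)|^2\ge(n+1)^{-d}\|g\|^2 .$$
The maximum over $K$ is at least $\gamma^{2n}$ times the maximum over $S$. For $\zeta\in S(V)$, the wave $H_{m,\zeta}$ is a unit vector of $D_V$, so $\|P_Vg\|\ge|a_m(g,\zeta)|$. Thus (7) holds with $\mu=\gamma^{2n}(n+1)^{-d}$. Fix $0<\varepsilon<1$ and take
$$n=\Big\lfloor\frac{(1-\varepsilon)\log N}{2\log(1/\gamma)}\Big\rfloor .$$
For large $N$ we get $R_N^2\le n^{-2r}+\exp(-N^{\varepsilon/2})$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives the upper estimate.

For the lower estimate choose $u_n\in\mathcal H_n$ with $a_n(u_n,\cdot)=\overline{p_n}$. Then $\|u_n\|\ge1$, and (3) gives $\|P_Vu_n\|^2\le\nu_{n,k}\tau_n^2$. Put
$$h_n=u_n/\|u_n\|,\qquad f=\sum_{n\ge2}e_nh_n .$$
We have $\|f\|=1$ and $E_n(f)=n^{-r}$ for $n\ge1$, so $f\in\mathcal A^r$.

Fix $\gamma_1\in(\gamma,1)$. For large $n$, the unit vector $h=n^r\sum_{m>n}e_mh_m$ satisfies $\|P_Vh\|\le\gamma_1^n$ for all $V\in\mathcal V$. By (8),
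$$\|f_N\|\ge n^{-r}-\gamma_1^n\sqrt N .$$
With $n=\lceil(1+\varepsilon)\log N/(2\log(1/\gamma_1))\rceil$, the last term is at most $N^{-\varepsilon/2}$. Let $N\to\infty$, and then let $\varepsilon\to0$ and $\gamma_1\to\gamma$. ∎

**Proof of Theorem 2.** By Lemma 3, (7) holds with $\mu=1/M(1/(5\sqrt{dn}))$. This proves (4). To prove (5), take $h$ from Lemma 4 and apply (8) to $f=n^{-r}h\in\mathcal A^r$.

By (10), $M(\delta)\ge\binom{d-1}q^{-1}\delta^{-2q}$. Choosing a subspace through each point of $X_\delta$ gives $M(\delta)\le(2/\delta)^{2(d-1)}$. Hence $d-k\le\alpha\le d-1$.

Suppose that $M(\delta)=O(\delta^{-2a})$. Then $\mu\ge cn^{-a}$ with $c>0$ independent of $n$. For $f\in\mathcal A^r$ and $A_j>0$, use the first inequality of (7) with $n=\lceil(2/A_j)^{1/(2r)}\rceil$. It gives
$$A_j-A_{j+1}\ge c'A_j^{1+a/(2r)},$$
with $c'>0$ independent of $f$ and $j$. By (9), $R_N=O(N^{-r/a})$. This applies to every $a>\alpha$.

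Now let $0<a<\alpha$, and let $\delta\to0$ along a sequence on which $M(\delta)\ge\delta^{-2a}$. Take the least $n\ge3$ with $8d\log n/n\le\delta^2$, so that $n=\delta^{-2+o(1)}$. Since $M$ is nonincreasing, (5) applies to $N=\lfloor\delta^{-2a}/(24d\log n)\rfloor$. It gives $R_N\ge N^{-r/a+o(1)}$ along this sequence. Therefore the exponent equals $r/\alpha$. ∎

**Proof of the Corollary.** A vector $\zeta$ belongs to $E+iE$ if and only if $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ belong to $E$. Thus covering is equivalent to the stated condition on planes. If the condition fails, Theorem 1 applies.

If it holds, take a $\delta$-net of the real two-dimensional planes in the distance between their projectors. The planes form a compact manifold of dimension $2(d-2)$, so the net may be chosen with $O(\delta^{-2(d-2)})$ elements. Including each of them in a member of the family gives $M(\delta)=O(\delta^{-2(d-2)})$, and Theorem 2 applies.

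For all real lines, $\gamma=2^{-1/2}$. This value is known [3], and here is a direct proof. The polynomial $(\zeta_1+i\zeta_2)/\sqrt2$ gives $\gamma\le2^{-1/2}$. Conversely, each $\zeta\in S$ lies in the complexification of a real plane. In real orthonormal coordinates of that plane, a homogeneous polynomial of degree $n$ has the form
$$p=\sum_{j=0}^nb_j(z_1+iz_2)^j(z_1-iz_2)^{n-j}.$$
The $b_j$ are Fourier coefficients of $p$ on the real circle, so $|b_j|\le\max_K|p|$. Since $|z_1\pm iz_2|\le\sqrt2$ at $\zeta$, we obtain $\tau_n\ge2^{-n/2}/(n+1)$. Now use $\tau_n^{1/n}\to\gamma$ and Theorem 1. ∎

**Proof of Theorem 3.** By Lemma 5, we may use (6) with
$$\lambda_n=\omega\frac{\nu_{n,k}}{\nu_{n,d}}=\omega\prod_{l=k}^{d-1}\frac l{n+l}\sim\omega\kappa n^{-q}.$$
For $f\in\mathcal A^r$ this gives $A_j-A_{j+1}\ge\Phi(A_j)$, where
$$\Phi(A)=\sum_{n\ge1}(\lambda_n-\lambda_{n+1})(A-n^{-2r})_+=\int_0^A\lambda_{\lceil t^{-1/(2r)}\rceil}\,dt .$$
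The function $\Phi$ is positive and increasing for $A>0$. Hence $A_j\to0$ uniformly over the class and the branches. As $A\to0$,
$$\Phi(A)\sim\frac{\omega\kappa s}{1+s}A^{1+1/s}.$$
Thus (9) applies with any $b<\omega\kappa s/(1+s)$ and some $j_0$ independent of $f$ and of the branch. Both upper estimates follow.

For the lower estimate we count sign patterns, a method used for ridge functions in [11]. We need two published results, in which $c_0$ and $C_0$ are positive absolute constants.

- (Warren [17]; see [15] for zero signs.) A system of $l$ real polynomials of degree at most $\Delta$ in $p$ variables has at most $(C_0l\Delta)^p$ sign patterns in $\{-,0,+\}^l$.
- (Hanson–Wright inequality [16].) If $\xi$ is a vector of $\Lambda$ independent random signs and $T$ is a real $\Lambda\times\Lambda$ matrix, then
$$\operatorname{Prob}\{|\xi\cdot T\xi-\operatorname{tr}T|>t\}\le2\exp\Big(-c_0\min\Big(\frac{t^2}{\Lambda\|T\|^2},\frac t{\|T\|}\Big)\Big).$$

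Fix $0<\varepsilon<1$ and an integer $b\ge2$. In the rest of the proof, positive constants $c,C$ may depend on $d,k,r,b,\varepsilon$. Put
$$m=\lceil(\kappa N)^{1/q}\rceil,\qquad J=\{n:\ m<n\le bm\},\qquad\mathcal X=\bigoplus_{n\in J}\mathcal H_n .$$
Then $\Lambda=\dim\mathcal X\le Cm^d$. Take an orthonormal basis $\{\varphi_{n,l}\}_l$ in each $\mathcal H_n$, and let
$$f=\sum_{n\in J}e_n\nu_{n,d}^{-1/2}\sum_l\xi_{n,l}\varphi_{n,l}$$
with independent random signs $\xi_{n,l}$. Every such $f$ belongs to $\mathcal A^r$, and $\|f\|^2=\sum_{n\in J}e_n^2\le m^{-2r}$.

Given $V_1,\dots,V_N\in\mathcal C_k$ and $y>0$, consider the following operators on $\mathcal X$:
$$B=\sum_{j=1}^NP_{V_j},\qquad Q=B(B+yI)^{-1}.$$
As $y\to0$, $Q$ tends to the orthogonal projector onto the range of $B$. This range contains the $\mathcal X$-component of every sum $W=\sum W_j$ with $W_j\in D_{V_j}$. Therefore
$$\|f-W\|^2\ge\|f\|^2-\sup_{y>0}\langle Qf,f\rangle .\tag{12}$$

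We have $0\le Q\le I$. Also $Q$ preserves $\mathcal H_n$ and has rank at most $N\nu_{n,k}$ there. So the mean of $\langle Qf,f\rangle$ is at most
$$\Sigma=\sum_{n\in J}e_n^2\,N\nu_{n,k}/\nu_{n,d}.$$
As a real quadratic form in $\xi$, $\langle Qf,f\rangle$ has a matrix of norm at most $\max_Je_n^2/\nu_{n,d}\le Cm^{-2r-d}$. For each fixed $Q$, the Hanson–Wright inequality gives
$$\operatorname{Prob}\{\langle Qf,f\rangle>\Sigma+\varepsilon m^{-2r}\}\le2e^{-cm^d}.\tag{13}$$

Next we construct a net for the operators $Q$. Regard $y$ and the real coordinates of the Hermitian matrices $\Pi_{V_j}$ as $Nd^2+1$ variables. By Lemma 1, the entries of $B$ are polynomials of degree at most $bm$ in these variables. By Cramer's rule, the real and imaginary parts of the entries of $Q$ have the form $u/v$. Here $u,v$ are real polynomials of degree at most $bm\Lambda$, and $v=\det(B+yI)>0$ at the admissible parameter values.

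Put $\vartheta=\varepsilon/(2\Lambda)$, and consider all the polynomials $u-l\vartheta v$ with integers $|l|\le1+1/\vartheta$. Their number and their degrees are at most $m^C$ for large $m$. Hence they have at most $\exp(CN\log m)$ sign patterns. If two admissible parameter values give the same pattern, the corresponding numbers $u/v$ differ by at most $\vartheta$. The two operators then differ in norm by at most $\sqrt2\,\vartheta\Lambda\le\varepsilon$. We thus have an $\varepsilon$-net of at most $\exp(CN\log m)$ operators $Q$.

Since $N\le m^q\le m^{d-1}$, we have $N\log m=o(m^d)$. By (13), for large $N$ there is a choice of signs with
$$\langle Qf,f\rangle\le\Sigma+2\varepsilon m^{-2r}$$
for all $Q$ simultaneously. Now (12) yields
$$m^{2r}\sigma_N^2\ge m^{2r}\sum_{n\in J}e_n^2\Big(1-\frac{N\nu_{n,k}}{\nu_{n,d}}\Big)-2\varepsilon .$$
As $N\to\infty$, we have $m^{2r}\sim(\kappa N)^s$, and the right side tends to
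$$\int_1^b2rt^{-2r-1}(1-t^{-q})\,dt-2\varepsilon .$$
Letting $b\to\infty$ and $\varepsilon\to0$ gives the value $q/(2r+q)=1/(1+s)$. ∎

## Appendix

**Proof of Lemma 1.** For $w\in\mathbf C^d$,
$$\int_{\mathbf R^d}e^{\sqrt{2\pi}\,w\cdot x-\pi|x|^2}dx=e^{w\cdot w/2}.$$
Hence the generating functions with parameters $(t,\zeta)$ and $(t',\eta)$, where $t,t'$ are real, have inner product $\exp(tt'\zeta\cdot\bar\eta)$. Comparing coefficients gives (2).

The generating function factors over the coordinates, so
$$H_{n,\zeta}(x)=\sum_{|\mathbf j|=n}\Big(\frac{n!}{\mathbf j!}\Big)^{1/2}\zeta^{\mathbf j}\prod_{l=1}^dH_{j_l}(x_l).$$
The products form an orthonormal basis of $\mathcal H_n$. Thus the $H_{n,\zeta}$ span $\mathcal H_n$, and the assertion about homogeneous polynomials follows. The tensors $\zeta^{\otimes n}$ span the symmetric tensors and have the inner products (2). This gives the unitary identification.

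For $\eta\ne0$, $H_{n,\eta}$ is a polynomial of exact degree $n$ in $\eta\cdot x$. By polarization, $D_V$ is therefore the closed span of the $H_{n,\eta}$ with $\eta\in V$, $n\ge0$. By (2), $H_{n,\zeta}-H_{n,\Pi_V\zeta}$ is orthogonal to all these functions. Hence $P_VH_{n,\zeta}=H_{n,\Pi_V\zeta}$, that is, $P_V=\Pi_V^{\otimes n}$ on $\mathcal H_n$. Continuity in $V$ follows for polynomials $g$, and then for all $g$ by density.

Finally, the unitary group of $V$ acts irreducibly on the symmetric tensors of order $n$ over $V$, a space of dimension $\nu_{n,k}$. By Schur's lemma and comparison of traces, the average over $S(V)$ of the projector onto $\zeta^{\otimes n}$ equals $\nu_{n,k}^{-1}\Pi_V^{\otimes n}$. This proves the first formula in (3). The same argument with $V=\mathbf C^d$ proves the second. ∎

**Verification of the Example.** Constants here depend only on $d$. Given $\zeta\in S$, let $\zeta_j$ be a coordinate of least modulus. Take $c_l=\zeta_j/\zeta_l$, or all $c_l=0$ if $\zeta_j=0$. The resulting hyperplane contains $\zeta$, so the family covers. The distance from a point to a hyperplane of the family lies between one half and one times the modulus of the difference of the two sides of its equation.

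For the lower estimate of $M(\delta)$, let $\zeta=d^{-1/2}(e^{i\phi_1},\dots,e^{i\phi_d})$ with independent uniform angles. Fix a hyperplane $V$ of the family. If $\zeta\in U_\delta(V)$, then
$$\Big|\,d-1-\sum_{l\ne j}|c_l|e^{i\psi_l}\Big|\le C\delta ,$$
where the angles $\psi_l=\phi_l-\phi_j+\arg c_l$ are independent and uniform on $(-\pi,\pi]$. For small $\delta$, the real part forces $|c_l|\ge1/2$ and $|\psi_l|\le C\sqrt\delta$ for all $l\ne j$. Once $d-2$ of these angles are fixed, the imaginary part confines the last one to an interval of length $C\delta$. Thus $U_\delta(V)$ has probability at most $C\delta^{d/2}$, and $M(\delta)\ge c\delta^{-d/2}$.

For the upper estimate, let $\delta\le1/2$ be a power of $1/2$. Given $\zeta\in S$, take $j$ as at the beginning and put
$$A=\frac1{d-1}\sum_{l\ne j}|\zeta_l|\ge|\zeta_j| .$$
Let $y$ be the least of the numbers $\delta,2\delta,4\delta,\dots,1/2$ for which $|\zeta_j|\ge(1-2y)A$. If $y>\delta$, then $|\zeta_j|<(1-y)A$.

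Choose unimodular numbers $w_l$, $l\ne j$, so that the arguments of the nonzero $w_l\zeta_l$ lie within $\sqrt y$ of a common angle. The first $w_l$ can be taken equal to $1$, and the others can be taken from a fixed grid of $O(y^{-1/2})$ points. Then
$$B=\frac1{d-1}\sum_{l\ne j}w_l\zeta_l\quad\text{satisfies}\quad(1-y/2)A\le|B|\le A .$$
Consequently $t=\zeta_j/B$ satisfies $1-2y\le|t|\le1+\delta$. So $t$ is within $2\delta$ of a point $t'$ of a fixed $\delta$-net of the annulus $1-2y\le|t'|\le1$. This net may be chosen with $O(y\delta^{-2})$ points. The hyperplane with $c_l=t'w_l$ is within $2\delta$ of $\zeta$. Counting all the choices and using $d>4$, we obtain
$$M(2\delta)\le C\sum_y y^{-(d-2)/2}\,y\,\delta^{-2}\le C'\delta^{-d/2}.$$
Monotonicity of $M$ extends the estimate to all small $\delta$. ∎

## References

[1] H. Alexander, *Projective capacity*, in Recent Developments in Several Complex Variables, Ann. of Math. Stud. **100** (1981), pp. 3–27.

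[2] V. Bargmann, *On a Hilbert space of analytic functions and an associated integral transform*, Comm. Pure Appl. Math. **14** (1961), pp. 187–214.

[3] L. Bos, N. Levenberg, S. Ma'u, and F. Piazzon, *A weighted extremal function and equilibrium measure*, Math. Scand. **121** (2017), pp. 243–262.

[4] D. Donoho and I. Johnstone, *Projection-based approximation and a duality with kernel methods*, Ann. Statist. **17** (1989), pp. 58–106.

[5] P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, *On best approximation by multivariate ridge functions with applications to generalized translation networks*, arXiv:2412.08453.

[6] V. Guedj and A. Zeriahi, *Intrinsic capacities on compact Kähler manifolds*, J. Geom. Anal. **15** (2005), pp. 607–639.

[7] P. J. Huber, *Projection pursuit*, Ann. Statist. **13** (1985), pp. 435–475.

[8] L. Jones, *On a conjecture of Huber concerning the convergence of projection pursuit regression*, Ann. Statist. **15** (1987), pp. 880–882.

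[9] R. Kozarev, *The gridge algorithm in Gaussian weighted $L^2$*, IMI Preprint Series **2003:20**, University of South Carolina.

[10] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math. **13** (1975), pp. 383–390.

[11] V. Maiorov, *On best approximation by ridge functions*, J. Approx. Theory **99** (1999), pp. 68–94.

[12] V. Maiorov, K. Oskolkov, and V. Temlyakov, *Gridge approximation and Radon compass*, IMI Research Reports **00:09** (2000).

[13] J. Ortega-Cerdà, A. Schuster, and D. Varolin, *Interpolation and sampling hypersurfaces for the Bargmann-Fock space in higher dimensions*, Math. Ann. **335** (2006), pp. 79–107.

[14] E. Parolin, D. Huybrechs, and A. Moiola, *Stable approximation of Helmholtz solutions in the disk by evanescent plane waves*, arXiv:2202.05658.

[15] R. Pollack and M.-F. Roy, *On the number of cells defined by a set of polynomials*, C. R. Acad. Sci. Paris Sér. I **316** (1993), pp. 573–577.

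[16] M. Rudelson and R. Vershynin, *Hanson-Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab. **18** (2013), no. 82.

[17] H. E. Warren, *Lower bounds for approximation by nonlinear manifolds*, Trans. Amer. Math. Soc. **133** (1968), pp. 167–178.

[18] Y. J. Zou, *Gaussian-weighted normal operators on Euclidean space*, arXiv:2605.02232.
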